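# Generalized Scalar-on-Tensor Regression with Randomly Missing Inputs: Polynomial Cost for Smooth Responses, Exponential Cost for Binary and Count Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Images and profiles used as regression inputs often have missing cells, and when there are many cells, no sample is complete. This paper determines what this costs in generalized scalar-on-tensor regression when the input distribution is unknown. We assume a canonical link with natural parameter space $\mathbb R$, sub-Gaussian and well-conditioned inputs with cells in $[-1,1]$, and a tensor of parameters with bounded rank and Frobenius norm at most $r$. Each cell is observed independently with probability at least $\rho$.

Let $N$ be the sample size and $D$ the sum of the side lengths. If the response has a smooth density, the minimax squared error is of order $\rho^{-2}D/N$. For binary and Poisson responses it is $\exp\{r^2/(8\rho)\}\,D/N$, times a factor of order between $\rho^{-1}$ and $\rho^{-3}$. The upper bounds hold for all $N$ and all dimensions. The lower bounds hold for $\rho\le1/2$, once $D$ and $N/D$ exceed thresholds that depend on $\rho$. The estimator also tolerates gross errors in the response and independent, bounded, mean-zero outliers in the cells, with a bias free of the dimension. A polynomial-time version has the same guarantee with $D$ replaced by $(D+\sqrt p)\log(2p)$, where $p$ is the number of cells.

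**Keywords:** Scalar-on-tensor regression, Missing covariates, Minimax rate, Exponential family, Robust estimator.

## 1 Introduction

Scalar-on-tensor regression predicts a trait of a system, such as a lifetime, a defect count or a diagnosis, from an image or a multichannel profile (Zhou et al., 2013). Konyar et al. (2025) made this model robust to outlying responses by using the Lq-likelihood. Their theory covers Gaussian responses without outliers. They leave open a theory for other exponential families and a convergence guarantee, and they name outliers and missing values in the inputs as a future direction. We show that the first and last questions are linked: the cost of missing inputs depends drastically on the family of the response.

Classical methods for missing covariates either model the input distribution (Ibrahim, 1990) or reweight the complete cases (Robins et al., 1994). Neither suits tensors. A model for the joint law of thousands of cells is rarely available. If each of $p$ cells is seen with probability $\rho$, a sample is complete with probability $\rho^p$. Simple imputation can be inconsistent in logistic regression (Verchand and Montanari, 2024).

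For the linear model, pairwise moments suffice. Loh and Wainwright (2012) used this fact in sparse regression, and Wang et al. (2019) found the factor $\rho^{-2}$ when the covariance is unknown. Diakonikolas et al. (2025) treated adversarially erased or corrupted coordinates with Gaussian inputs. Less is known beyond least squares. Bullins et al. (2016) proved impossibility results for the hinge and absolute losses when only some attributes of each sample are seen. The closest work to ours is Goel et al. (2019). They learn Ising models with independently missing entries, using an unbiased product formula for the exponential loss of Vuffray et al. (2016). Their sample size is exponential in the $\ell_1$ norm of the coefficients, which is of order $\sqrt p$ for a dense tensor of unit Frobenius norm. Robust tensor regression has been studied for outlying responses (Shen et al., 2022; Song et al., 2026) and for cellwise outliers (Hirari et al., 2026). We know of no minimax theory for high-dimensional generalized linear models with missing inputs of unknown distribution, with or without tensor structure.

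This paper gives such a theory, for canonical links, bounded, sub-Gaussian and well-conditioned inputs, and independently missing cells. Missingness multiplies the usual rate by a factor that is bounded independently of the number of cells. For large dimensions and sample sizes, the logarithm of this factor is
$$\frac{\Delta^2r^2+o(1)}{8\rho}\qquad(\rho\to0),$$
where $\Delta$ is the smallest gap between possible values of the response. For responses with a smooth density, the factor is of order $\rho^{-2}$. For binary responses we also show that no single power of $1/\rho$ suffices for all fixed accuracies. The upper bounds are attained by a new estimator, not by the Lq-likelihood estimator.

Section 2 fixes notation and Section 3 states the model. Section 4 constructs the estimator. Section 5 gives the upper and lower bounds, and Section 6 specializes them to common families. Sections 7 and 8 discuss the results and conclude. All proofs are in the Supplementary Materials at the end.

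## 2 Tensor Notation and Multilinear Algebra

Calligraphic letters denote tensors in $\mathbb R^{I_1\times\cdots\times I_m}$, $m\ge1$. We put $p=\prod_dI_d$ and $D=\sum_dI_d$, and index the cells by $j=1,\dots,p$. The Frobenius norm is $\|\cdot\|$. The mode-$d$ matricization of $\mathcal A$ is $\mathbf A_{(d)}$, with nuclear norm $\|\mathbf A_{(d)}\|_*$.

We consider two parameter sets $\mathbb T$. Each comes with a symmetric convex set $\mathbb K$ and a rounding map $H$ into $\mathbb T$.

* **Low rank.** $\mathbb T$ consists of the tensors whose matricizations all have rank at most $R$, so it contains all tensors of CP rank at most $R$. Here $\mathbb K=\{\mathcal V:\|\mathcal V\|\le1,\ \max_d\|\mathbf V_{(d)}\|_*\le\sqrt{2R}\}$, and $H$ is the truncated higher-order singular value decomposition (HOSVD).
* **Sparse.** $\mathbb T$ consists of the tensors with at most $s$ nonzero cells. Here $\mathbb K=\{\mathcal V:\|\mathcal V\|\le1,\ \|\mathcal V\|_1\le\sqrt{2s}\}$, and $H$ keeps the $s$ cells of largest magnitude.

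The truncated HOSVD applies an orthogonal projection. Its squared error is at most the sum, over all modes, of the discarded squared singular values (De Lathauwer et al., 2000). Hence in both cases, for all $\mathcal A$ and all $\mathcal B,\mathcal B'\in\mathbb T$,
$$\mathcal B-\mathcal B'\in\|\mathcal B-\mathcal B'\|\,\mathbb K,\qquad\|H(\mathcal A)\|\le\|\mathcal A\|,\qquad\|\mathcal A-H(\mathcal A)\|\le\sqrt m\,\|\mathcal A-\mathcal B\|.\tag{1}$$

## 3 Generalized Scalar-on-Tensor Regression with Incomplete Inputs

Let $\nu$ be a known measure on $\mathbb R$ with at least two support points. Assume that $b(\theta)=\log\int e^{\theta y}d\nu(y)$ is finite for all real $\theta$, and put $f_\theta(y)=e^{\theta y-b(\theta)}$. The *gap* $\Delta$ is the infimum of the distances between distinct support points of $\nu$. The family is *smooth* if, on some open interval, $\nu$ has a positive and continuously differentiable Lebesgue density $h$.

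The true tensor satisfies $\mathcal B_0\in\mathbb T$ and $\|\mathcal B_0\|\le r$. We omit the intercept. The $N$ samples are i.i.d., and each is generated as follows.

1. **Input.** The law of $\mathcal X$ is unknown. Its cells lie in $[-1,1]$, and for all $\mathcal V$,
$$E\exp\langle\mathcal X,\mathcal V\rangle\le K\exp(K\|\mathcal V\|^2),\qquad E\langle\mathcal X,\mathcal V\rangle^2\ge\|\mathcal V\|^2/K.\tag{2}$$
2. **Response.** Given $\mathcal X$, with probability $1-q$ the response $y$ has $\nu$-density $f_{\langle\mathcal X,\mathcal B_0\rangle}$. Otherwise it has an arbitrary law, which may depend on $\mathcal X$. This is the gross error model of Konyar et al. (2025).
3. **Cell outliers.** With probability $\delta_j\le\delta$, cell $j$ is replaced by a mean-zero variable $Z_j\in[-1,1]$ of unknown law. The result is $\widetilde{\mathcal X}$.
4. **Missing cells.** Cell $j$ is observed if $M_j=1$, where $M_j$ is Bernoulli with mean $\rho_j\ge\rho$.

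All variables drawn in steps 3 and 4 are mutually independent and independent of $(\mathcal X,y)$. We see $y$, the mask $M$, and the zero-filled cells $X_j^\circ=M_j\widetilde X_j$. The estimator may use $\mathbb T$, $r$, $K$ and $\rho$. It does not know $q$, $\delta$ or the $\rho_j$.

Constants $c,C>0$ may depend on $m,R,r,K,\nu$ and on the function $w$ or interval $J$ chosen below. They never depend on $N,I_1,\dots,I_m,s,\rho,q$ or $\delta$.

## 4 Robust Estimation from Incomplete Inputs

### 4.1 Estimating Functions

The likelihood and the Lq-likelihood both contain $b(\langle\mathcal X,\mathcal B\rangle)$, which in general does not factor over the cells. We use estimating functions in which $b$ does not appear.

For a smooth family, fix a nonzero $C^1$ function $w\ge0$ with compact support in the interval of smoothness, and set
$$\psi(\theta,y)=w(y)\,\theta+(wh)'(y)/h(y),\tag{3}$$
with $\psi=0$ outside that interval. This is weighted score matching (Hyvärinen, 2005).

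For an arbitrary family, fix an interval $J=[y_0-\ell/2,\,y_0+\ell/2]$ on which $\nu$ is neither zero nor a point mass. Such an interval exists for every $\ell>\Delta$, and for $\ell=\Delta$ if the gap is attained. Let $\bar y$ be the mean of $\nu$ normalized on $J$. Put $z=y_0-y$ and $\Lambda=r^2/\rho$, and set
$$\psi(\theta,y)=(\bar y-y)\mathbf 1_J(y)\exp\Big\{z\theta-\frac{\theta^2}{2(\Lambda+1)}\Big\}.\tag{4}$$
The factor $e^{z\theta}$ cancels the exponential tilt of $f_\theta$, as a power $-1$ of the likelihood would. For logistic models this device appears in Huang and Wang (2001) and Vuffray et al. (2016).

The Gaussian factor in (4) is nearly constant when $\rho$ is small, yet it halves the exponent in our variance bound. It is used through the identity
$$\psi(\theta,y)=E_\xi\big[\omega e^{\zeta\theta}\big],\qquad\xi\sim N(0,1),\qquad\zeta=z/2+i\xi,\tag{5}$$
where
$$\omega=(\bar y-y)\mathbf 1_J(y)\sqrt{\Lambda+1}\,\exp\Big\{\frac{(\Lambda+1)z^2}8-\frac{\Lambda\xi^2}2-\frac{i(\Lambda+1)z\xi}2\Big\}.$$
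To verify (5), take $a=\theta-(\Lambda+1)z/2$ in $\sqrt{\Lambda+1}\,E e^{-\Lambda\xi^2/2+ia\xi}=e^{-a^2/(2\Lambda+2)}$.

### 4.2 Unbiased Evaluation under Missingness

Suppose for now that the $\rho_j$ are known. For a function $\varphi$ of the cells, let $\nabla_j\varphi(x)$ be $\varphi(x)$ minus the value of $\varphi$ when $x_j$ is set to zero. Define
$$\mathsf U=\prod_{j=1}^p\Big(1+\Big(\frac{M_j}{\rho_j}-1\Big)\nabla_j\Big).\tag{6}$$
The $j$th factor maps $\varphi$ to $\varphi|_{x_j=0}+(\varphi|_{x_j\to M_jx_j}-\varphi|_{x_j=0})/\rho_j$. Therefore $\mathsf U\varphi(\widetilde{\mathcal X})$ depends only on the zero-filled cells.

From one sample we compute a tensor $\mathcal G(\mathcal B)$. In case (3), its $k$th cell is $\mathsf U[x_k\psi(\langle x,\mathcal B\rangle,y)]$ evaluated at $\widetilde{\mathcal X}$. In case (4), we draw $\xi$ independently and apply $\mathsf U$ to $\omega x_ke^{\zeta\langle x,\mathcal B\rangle}$, keeping the real part:
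$$G_k(\mathcal B)=\operatorname{Re}\Big[\omega\,\frac{X_k^\circ e^{\zeta B_kX_k^\circ}}{\rho_k}\prod_{j\ne k}\Big(1+\frac{e^{\zeta B_jX_j^\circ}-1}{\rho_j}\Big)\Big].\tag{7}$$
With a real exponent, the product in (7) is the device of Goel et al. (2019). In both cases $\mathcal G(\mathcal B)$ takes $O(p)$ operations.

### 4.3 Low-Rank and Sparse Estimation

We solve the estimating equation in stages of shrinking radius, in the manner of Merad and Gaïffas (2023). Set $\mathcal B^{(0)}=0$ and $e_t=2^{-t}r$. Stage $t=0,\dots,T-1$ starts from $\mathcal B=\mathcal B^{(t)}$ and repeats the following two steps $n_*$ times.

1. Compute $\mathcal G(\mathcal B)$ on $n_t$ unused samples. Combine the results into an estimate $\widehat{\mathcal F}$ of their mean, using the procedure of Lemma 3 below with accuracy $\gamma$ and $a=3Le_t$.
2. Replace $\mathcal B$ by the Euclidean projection of $\mathcal B-\eta\widehat{\mathcal F}$ onto the convex set $\mathbb C_t=\{\mathcal A:\|\mathcal A\|\le r\}\cap(\mathcal B^{(t)}+e_t\mathbb K)$.

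The stage ends with $\mathcal B^{(t+1)}=H(\mathcal B)$. The estimator is $\widehat{\mathcal B}=\mathcal B^{(T)}$. In statements about running time, convex programs and eigendecompositions are treated as solved exactly.

### 4.4 Selection of Tuning Parameters

Let $\mu$ and $L$ be the constants of Lemma 1, and let $c_0=1/(16(1+\sqrt m)^2)$. We take $\gamma=c_0\mu/(6L)$ and $\eta=c_0\mu/(18L^2)$, and let $n_*$ be the least integer with $(1-2\eta\mu)^{n_*}\le c_0$. Half of the sample is used for the stages, and the masks of the other half are used to estimate the $\rho_j$. Section S.4 gives $n_t$, $T$ and these estimates.

## 5 Minimax Analysis

Define
$$\Gamma(\rho)=\rho^{-2}\ \text{ in case (3)},\qquad\Gamma(\rho)=\rho^{-3}\exp\Big(\frac{\ell^2r^2}{8\rho}\Big)\ \text{ in case (4)}.$$
We consider three versions of the estimator, with effective dimension $D_*$ as follows.

| Version | Parameter set | Running time | $D_*$ |
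|---|---|---|---|
| (a) | low rank | unrestricted | $D$ |
| (b) | low rank | polynomial | $(D+\sqrt p)\log(2p)$ |
| (c) | sparse | polynomial | $s\log(2p)$ |

Let $\mathcal F(\mathcal B)=E[\psi(\langle\widetilde{\mathcal X},\mathcal B\rangle,y)\widetilde{\mathcal X}]$. The first lemma shows that $-\mathcal F$ points toward the truth throughout the parameter ball, up to the effect of the outliers.

**Lemma 1.** *There are constants $0<\mu\le L$ such that, for $\|\mathcal B\|\le r$ and $\mathcal E=\mathcal B-\mathcal B_0$,*
$$\|\mathcal F(\mathcal B)\|\le L(\|\mathcal E\|+q+\delta),\qquad\langle\mathcal F(\mathcal B),\mathcal E\rangle\ge\mu\|\mathcal E\|^2-L(q+\delta)\|\mathcal E\|.$$

The second lemma is the main estimate. Its bound does not involve $p$.

**Lemma 2.** *For $\|\mathcal B\|\le r$ we have $E\,\mathcal G(\mathcal B)=\mathcal F(\mathcal B)$, and $E\langle\mathcal G(\mathcal B),\mathcal V\rangle^2\le C\,\Gamma(\rho)\|\mathcal V\|^2$ for all $\mathcal V$.*

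The tensor $\mathcal G$ is heavy-tailed, so the averaging step must use second moments only.

**Lemma 3.** *Fix $\gamma\in(0,1)$. Let $\mathcal G_1,\dots,\mathcal G_n$ be i.i.d. with mean $\mathcal F$. Suppose that $\|\mathcal F\|\le a$ and $E\langle\mathcal G_1,\mathcal V\rangle^2\le\sigma^2\|\mathcal V\|^2$ for all $\mathcal V$, with $a$ and $\sigma$ known. If $u\ge1$ and $n\ge C_\gamma uD_*(1+\sigma^2/a^2)$, then in each of versions (a)–(c) one can compute $\widehat{\mathcal F}$ such that, with probability at least $1-e^{-u}$,*
$$\|\widehat{\mathcal F}\|\le2a,\qquad\sup_{\mathcal V\in\mathbb K}|\langle\widehat{\mathcal F}-\mathcal F,\mathcal V\rangle|\le\gamma a.$$

**Theorem 1.** *Assume the model of Section 3 and fix $u\ge1$. In each of versions (a)–(c), with probability at least $1-2e^{-u}$,*
$$\|\widehat{\mathcal B}-\mathcal B_0\|^2\le C\Big(\Gamma(\rho)\frac{uD_*}N+q^2+\delta^2\Big).$$

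Next we turn to lower bounds for the low-rank set. Let $\mathfrak R$ be the infimum of all $x$ for which some estimator has squared error at most $x$ with probability at least $2/3$ under every law allowed in Section 3. In the next two theorems, $K$ is at least a constant $K_0$ that depends only on $r$.

**Theorem 2.** *Let $\rho\le1/2$. There are thresholds $D_0$ and $N_0$, which may depend on $\rho$ but not on the side lengths, such that for $D\ge D_0$ and $N\ge N_0D$,*
$$\mathfrak R\ge c\,\rho^{-2}\frac DN,\qquad\text{and, if }\Delta>0,\qquad\mathfrak R\ge c\,\rho^{-1}\exp\Big(\frac{\Delta^2r^2}{8\rho}\Big)\frac DN.$$
*These bounds hold already for rank one and $q=\delta=0$. In addition, for all $N$ and $D$, $\mathfrak R\ge cq^2$ in every family, and $\mathfrak R\ge c\delta^2$ in the logistic model.*

Theorem 2 concerns large samples. The next theorem shows that binary responses are also harder at accuracies that do not depend on $\rho$.

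**Theorem 3.** *Consider the logistic model. For every integer $k\ge1$ there are $\varepsilon_k>0$ and $D_k$, independent of $\rho$ and of the side lengths, such that for all $\rho\in(0,1]$ and $D\ge D_k$,*
$$N\le c\,D\rho^{-k}\quad\Longrightarrow\quad\mathfrak R\ge\varepsilon_k^2.$$
*This holds already for rank one and $q=\delta=0$.*

## 6 Performance for Gaussian, Poisson and Binary Responses

Take $\delta=0$, and assume the conditions of Theorem 2. Theorem 1 with $u=2$ gives the upper bounds below.

### 6.1 Gaussian Distribution

For Gaussian responses, and for every other smooth family,
$$\mathfrak R\asymp\frac D{\rho^2N}+q^2.$$

### 6.2 Poisson and Binary Distributions

For Poisson, Bernoulli and binomial responses, $\Delta=1$ and we may take $J=[0,1]$. Hence
$$c\Big(\rho^{-1}e^{r^2/(8\rho)}\frac DN+q^2\Big)\le\mathfrak R\le C\Big(\rho^{-3}e^{r^2/(8\rho)}\frac DN+q^2\Big).$$
For an arbitrary family, letting $\rho\to0$ and then $\ell\downarrow\Delta$ gives the exponent stated in the introduction.

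The contrast is sharpest when $\rho=p^{-a}$ for a fixed $a>0$ and there are no outliers. By Theorem 1, polynomially many samples in $p$ suffice for consistent estimation in every smooth family. By Theorem 3, no estimator in the logistic model is uniformly consistent with polynomially many samples.

## 7 Discussion

The exponent has a simple explanation. For a dense tensor and cells equal to $\pm1$, the observed cells reveal the linear predictor $\theta$ through a variable $W\approx\theta+N(0,\Lambda)$. When the law of $\theta$ is unknown, one must condition on its sufficient statistic $y+W/\Lambda$, as in measurement error models (Lindsay, 1983; Stefanski and Carroll, 1987). Only the uncertainty about $y$ that survives this conditioning is informative. The statistic is close to $y+N(0,1/\Lambda)$. A continuous response keeps a variance of about $1/\Lambda$. A discrete response is recovered by rounding, except with probability about $e^{-\Lambda\Delta^2/8}$. Theorem 2 makes this argument rigorous. Lemma 2 shows that no other tensor or input law in our model has a larger exponent, even where the normal approximation fails.

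The results have several limits. The bounds in Section 6.2 differ by a factor $\rho^{-2}$, and the thresholds in Theorem 2 are not explicit. We have not optimized the dependence on the rank. Version (b) matches the minimax dependence on the dimensions up to a logarithm when $m\le2$, but it pays $\sqrt p$ in general. Luo and Zhang (2024) give evidence that about $\sqrt p$ samples are needed for polynomial time even with complete Gaussian inputs. Finally, we do not cover missingness that depends on the cell values, adversarial cell outliers, or noncanonical links.

## 8 Conclusion

Under the assumptions of Section 3, generalized scalar-on-tensor regression needs neither complete samples nor a model for the inputs. Missing cells multiply the minimax error by a factor of order $\rho^{-2}$ for smooth responses, and by $\exp\{r^2/(8\rho)\}$, up to powers of $\rho$, for binary and Poisson responses. Natural next steps are the exact polynomial prefactor and the case where whole frames are missing together.

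# Supplementary Materials

Where the modes play no role, we write tensors as vectors $x,\beta,\beta_0,v\in\mathbb R^p$.

## S.1 Proof of Lemma 1

Uniformly in $y$ and $\rho$, both estimating functions satisfy
$$|\partial_\theta^i\psi(\theta,y)|\le Ce^{C|\theta|},\qquad i=0,1,2.\tag{S1}$$
They also satisfy
$$\int\psi(\theta,y)f_{\theta_0}(y)\,d\nu=(\theta-\theta_0)\,k(\theta,\theta_0),\qquad0<k\le Ce^{C(|\theta|+|\theta_0|)},\tag{S2}$$
where $k\ge c_A>0$ on each square $[-A,A]^2$, uniformly in $\rho$.

In case (3), integration by parts gives (S2) with $k=\int wf_{\theta_0}d\nu$. In case (4), put $\tau=\theta-\theta_0$. Since $\int_J(\bar y-y)d\nu=0$, the left side of (S2) equals
$$\exp\Big\{y_0\theta_0-b(\theta_0)-\frac{\theta^2}{2(\Lambda+1)}+\tau(y_0-\bar y)\Big\}\int_J(\bar y-y)\big(e^{\tau(\bar y-y)}-1\big)d\nu.$$
The last integral is $\tau\int_J(y-\bar y)^2d\nu$ times a number in $[e^{-\ell|\tau|},e^{\ell|\tau|}]$. Moreover, $b$ is continuous and $e^{b(\theta_0)}\ge\nu(J)e^{y_0\theta_0-\ell|\theta_0|/2}$. These facts give the stated bounds on $k$.

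*No outliers.* Let $\theta=\langle x,\beta\rangle$ and $\theta_0=\langle x,\beta_0\rangle$. Without outliers, $\mathcal F$ equals $F_0=E[(\theta-\theta_0)kx]$. By (2) and Hölder's inequality, $\langle F_0,v\rangle\le C\|\beta-\beta_0\|$ for unit $v$. Let $\Omega$ be the event that $|\theta|,|\theta_0|\le A$. By (2) and the Cauchy–Schwarz inequality,
$$\langle F_0,\beta-\beta_0\rangle\ge c_AE[(\theta-\theta_0)^2\mathbf 1_\Omega]\ge c_A\big(K^{-1}-CP(\Omega^c)^{1/2}\big)\|\beta-\beta_0\|^2.$$
For a large constant $A$, the bracket is at least $1/(2K)$.

*Response outliers.* By (S1), these change $\langle F_0,v\rangle$ by at most $Cq\,E[e^{C|\theta|}|\langle x,v\rangle|]\le Cq$.

*Cell outliers.* For $\lambda\in[0,1]$, let $x^\lambda$ be the input contaminated at rates $\lambda\delta_j$. Given $(x,y)$, its cells are independent, lie in $[-1,1]$, and have means $(1-\lambda\delta_j)x_j$. Hoeffding's lemma and (2) give
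$$Ee^{\langle x^\lambda,v\rangle}\le Ke^{(K+1/2)\|v\|^2}\quad\text{for all }v.\tag{S3}$$
Fix a unit $v$, and let $\varphi(x)=\langle x,v\rangle\psi(\langle x,\beta\rangle,y)$. With $Z_j'$ an independent copy of $Z_j$,
$$\frac d{d\lambda}E\varphi(x^\lambda)=\sum_j\delta_jE\big[\varphi(x^\lambda)|_{\text{cell }j=Z'_j}-\varphi(x^\lambda)|_{\text{cell }j=x_j}\big].$$
Expand both terms around $x^\lambda$. We have $\partial_j^2\varphi=2v_j\beta_j\psi'+\beta_j^2\langle x,v\rangle\psi''$, where primes denote derivatives in $\theta$. By (S1) and (S3), the second-order remainders contribute at most $C\delta\sum_j(|v_j\beta_j|+\beta_j^2)\le C\delta$. Since $EZ_j'=0$, the first-order terms contribute
$$-E\Big[\psi\sum_j\delta_jv_jx_j+\langle x^\lambda,v\rangle\psi'\sum_j\delta_j\beta_jx_j\Big],$$
with $\psi$ and $\psi'$ evaluated at $(\langle x^\lambda,\beta\rangle,y)$. The two sums are linear forms in $x$ whose coefficients have norms at most $\delta$ and $\delta r$. Hence this expression is also at most $C\delta$ in absolute value.

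Altogether $\|\mathcal F-F_0\|\le C(q+\delta)$, and the lemma follows. ∎

## S.2 Proof of Lemma 2

Condition on $y$, $\xi$ and $x=\widetilde{\mathcal X}$. Let $\|v\|=1$ and $\theta=\langle x,\beta\rangle$. The variables $M_j/\rho_j-1$ are independent and centered, with variances at most $1/\rho$. Expanding (6), with $\nabla_A=\prod_{j\in A}\nabla_j$, gives
$$E_M\,\mathsf U\varphi=\varphi,\qquad E_M|\mathsf U\varphi|^2\le\sum_{A\subseteq\{1,\dots,p\}}\rho^{-|A|}|\nabla_A\varphi|^2.\tag{S4}$$
Together with (5), this proves unbiasedness.

*Case (3).* The function $\varphi=\langle x,v\rangle\psi(\theta,y)$ is quadratic in $x$. It satisfies
$$|\nabla_j\varphi|\le C|v_j|(1+|\theta|)+C|\beta_j||\langle x,v\rangle|,\qquad|\nabla_j\nabla_k\varphi|\le C(|v_j\beta_k|+|v_k\beta_j|)\quad(j\ne k),$$
and higher differences vanish. So the sum in (S4) is at most $C\rho^{-2}(1+\theta^2)(1+\langle x,v\rangle^2)$. Now apply (S3).

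*Case (4).* We may assume $y\in J$, so that $|\operatorname{Re}\zeta|\le\ell/4$. Let
$$\varphi=\langle x,v\rangle e^{\zeta\theta},\qquad a_j=1-e^{-\zeta\beta_jx_j},\qquad a_A=\prod_{j\in A}a_j,\qquad d_k=v_kx_k(1-a_k).$$
Then $|d_k|\le C|v_k|$. Since $\nabla_A(x_ke^{\zeta\theta})=x_ke^{\zeta\theta}a_{A\setminus\{k\}}$,
$$\nabla_A\varphi=e^{\zeta\theta}\Big(\langle x,v\rangle a_A+\sum_{k\in A}d_ka_{A\setminus\{k\}}\Big).$$
Put $\Pi=\sum_A\rho^{-|A|}|a_A|^2=\prod_j(1+|a_j|^2/\rho)$. By the Cauchy–Schwarz inequality,
$$\sum_A\rho^{-|A|}\Big|\sum_{k\in A}d_ka_{A\setminus\{k\}}\Big|^2\le\frac{\sum_k|d_k|^2}\rho\sum_A(|A|+1)\rho^{-|A|}|a_A|^2\le\frac C\rho\Big(1+\sum_j\frac{|a_j|^2}\rho\Big)\Pi.$$
We have $|a_j|^2\le|\zeta|^2\beta_j^2e^{\ell|\beta_j|/2}$, and therefore $\sum_j|a_j|^2/\rho\le C\Lambda|\zeta|^2$.

To bound $\Pi$ without losing a constant in the exponent, we use
$$\log(1+te^g)\le t+g^2/2\qquad(t,g\ge0).$$
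Indeed, $\log(1+te^g)-t$ is largest at $t=1-e^{-g}$, where it equals $g-1+e^{-g}\le g^2/2$. Taking $t=|\zeta|^2\beta_j^2/\rho$ and $g=\ell|\beta_j|/2$, and summing over $j$, gives
$$\Pi\le\exp(\Lambda|\zeta|^2+\ell^2r^2/8).$$
Hence
$$E_M|\mathsf U\varphi|^2\le Ce^{\ell|\theta|/2}e^{\Lambda|\zeta|^2}\big(\langle x,v\rangle^2+\rho^{-1}(1+\Lambda|\zeta|^2)\big).$$
Since $|\zeta|^2=z^2/4+\xi^2$, the terms in $\xi^2$ cancel in the product
$$|\omega|^2e^{\Lambda|\zeta|^2}\le\ell^2(\Lambda+1)e^{(2\Lambda+1)z^2/4}\le C\rho^{-1}e^{\Lambda\ell^2/8}.$$
Finally, $\langle\mathcal G,v\rangle=\operatorname{Re}(\omega\,\mathsf U\varphi)$. Averaging over $\xi$, and over $x$ by (S3), gives $E\langle\mathcal G,v\rangle^2\le C\rho^{-3}e^{\Lambda\ell^2/8}$. ∎

## S.3 Proof of Lemma 3

We use two known facts.

* *Median of means.* For i.i.d. real variables of variance at most $\sigma^2$, the median of $k$ block means, each from $n_0$ observations, is within $2\sigma/\sqrt{n_0}$ of the mean with probability at least $1-e^{-k/8}$.
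* *Minsker (2018, Theorem 3.1).* Let $Y_1,\dots,Y_k$ be i.i.d. symmetric $I\times I$ matrices with $\|EY_1^2\|_{\rm op}\le\varsigma$. Put $\chi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ and $\vartheta=x/\varsigma$. Then $(k\vartheta)^{-1}\sum_i\chi(\vartheta Y_i)$ is within $x$ of $EY_1$ in operator norm with probability at least $1-2Ie^{-kx^2/(2\varsigma)}$.

*Version (a).* If $\mathcal V\in\mathbb K$, the squared singular values of $\mathbf V_{(d)}$ beyond the first $R'$ sum to at most $2R/R'$. So for a constant $R'$, the HOSVD puts $\mathcal V$ within $\gamma/8$ of a tensor of norm at most one whose mode ranks are at most $R'$. Discretizing the core and the factor matrices gives $e^{C_\gamma D}$ tensors of norm at most one that approximate all of $\mathbb K$ within $\gamma/4$.

Estimate the inner product of $\mathcal F$ with each of them to within $\gamma a/4$ by median of means. Choose $\widehat{\mathcal F}$ of norm at most $a$ that agrees with all these estimates to within $\gamma a/4$, or zero if none exists. When all the estimates are accurate, $\mathcal F$ is feasible, and the error on $\mathbb K$ is at most $\gamma a/2+2a\gamma/4$.

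*Version (c).* Estimate each cell to within $x=\gamma a/(2\sqrt{2s})$ by median of means, and soft-threshold at $x$. Then $\|\widehat{\mathcal F}\|\le\|\mathcal F\|$ and $\|\widehat{\mathcal F}-\mathcal F\|_\infty\le2x$, which suffices.

*Version (b).* We estimate the Gram matrix of each mode from products of independent copies, in the spirit of Montanari and Sun (2018). Fix a mode $d$, and write $I=I_d$ and $F=\mathbf F_{(d)}$. Let $A,A'$ be the matricizations of two independent block means of size $n_0$, where $\epsilon:=\sigma^2/n_0\le a^2/(\sqrt p+2D)$. The matrix $Y=(AA'^\top+A'A^\top)/2$ has mean $FF^\top$.

For a unit $g\in\mathbb R^I$, the second-moment matrix of $A^\top g$ is at most $F^\top gg^\top F+\epsilon\,\mathrm{Id}$. The same bound applies to each row of $A'$. By independence,
$$g^\top(EY^2)g\le E\|A'A^\top g\|^2\le a^4+\epsilon a^2(1+I)+\epsilon^2p\le3a^4.$$
Put $\lambda=\gamma^2/(24m^2R)$. From $C_\gamma(u+\log2p)$ independent copies of $Y$, Minsker's estimator is within $\lambda a^2$ of $FF^\top$, except with probability $e^{-u}/(m+1)$. Let $P_d$ project onto its eigenvectors with eigenvalues above $2\lambda a^2$. Weyl's inequality and $\operatorname{tr}FF^\top\le a^2$ give $\operatorname{rank}P_d\le1/\lambda$. Also $\|(\mathrm{Id}-P_d)F\|_{\rm op}^2\le3\lambda a^2$.

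Let each $P_d$ act on its own mode, and put $P=P_1\cdots P_m$. Then
$$\mathcal F-P\mathcal F=\sum_dP_1\cdots P_{d-1}(\mathrm{Id}-P_d)\mathcal F.$$
The mode-$d$ matricization of the $d$th term has operator norm at most $\sqrt{3\lambda}\,a$. Hence $|\langle\mathcal F-P\mathcal F,\mathcal V\rangle|\le m\sqrt{6R\lambda}\,a=\gamma a/2$ on $\mathbb K$.

The range of $P$ has dimension at most $\lambda^{-m}$. On fresh samples, coordinatewise median of means in an orthonormal basis of this range estimates $P\mathcal F$ to within $\gamma a/2$, except with probability $e^{-u}/(m+1)$. This estimate is $\widehat{\mathcal F}$. ∎

## S.4 Proof of Theorem 1

*Known $\rho_j$.* Write $\Gamma=\Gamma(\rho)\ge1$. Put $u_t=u+T-t+\log n_*$ and $n_t=\lceil Cu_tD_*\Gamma/e_t^2\rceil$. By Lemma 2, this sample size suffices for Lemma 3 at level $u_t$. The stages use at most $C_1uD_*\Gamma4^T$ samples in all, for a constant $C_1$. Let $T$ be the largest positive integer for which this is at most $N/2$, or $T=0$ if there is none. Then $e_T^2\le CuD_*\Gamma/N$.

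Each call to Lemma 3 uses fresh samples, so it applies conditionally on the past. The failure probabilities sum to at most $e^{-u}$. We work on the event that no call fails while its hypotheses hold.

Suppose that $\|\mathcal B^{(t)}-\mathcal B_0\|\le e_t$ and $2L(q+\delta)\le c_0\mu e_t$. By (1), $\mathcal B_0\in\mathbb C_t$. So the error $\mathcal E$ of every iterate in this stage lies in $2e_t\mathbb K$, and Lemma 1 gives $\|\mathcal F\|\le3Le_t=a$. Projection onto $\mathbb C_t$ does not increase the distance to $\mathcal B_0$. By Lemmas 1 and 3, the next error satisfies
$$\|\mathcal E^+\|^2\le(1-2\eta\mu)\|\mathcal E\|^2+2\eta\big(2L(q+\delta)e_t+6\gamma Le_t^2+18\eta L^2e_t^2\big).$$
The bracket is at most $3c_0\mu e_t^2$. After $n_*$ steps, the squared error is therefore at most $4c_0e_t^2$. By (1),
$$\|\mathcal B^{(t+1)}-\mathcal B_0\|\le2\sqrt{c_0}\,(1+\sqrt m)e_t=e_{t+1}.$$

Let $t_1$ be the first index with $t_1=T$ or $2L(q+\delta)>c_0\mu e_{t_1}$. By induction, $\|\mathcal B^{(t_1)}-\mathcal B_0\|\le e_{t_1}$. Whatever the data, every later stage moves the estimate by at most $(1+\sqrt m)e_t$, by (1) and the definition of $\mathbb C_t$. So the final error is at most $Ce_{t_1}\le C(e_T+q+\delta)$.

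*Unknown $\rho_j$.* Put $\epsilon^2=C(u+\log2p)/(\rho N)$, which is at most $CuD_*\Gamma/N$. If $\epsilon>1/2$, the estimator $0$ satisfies the theorem. Otherwise, let $\hat\rho_j$ be the observation frequency of cell $j$ in the other half of the sample, divided by $1-\epsilon$ and clipped to $[\rho,1]$. By Chernoff's bound, with probability at least $1-e^{-u}$, we have $1-2\epsilon\le\rho_j/\hat\rho_j\le1$ for all $j$.

Condition on this half of the sample. In law, $M_j=M_j'M_j''$, with independent Bernoulli factors of means $\hat\rho_j$ and $\rho_j/\hat\rho_j$. The stages use only the zero-filled cells. For them, $M''_j=0$ has the same effect as a cell outlier of value zero. The first part therefore applies with known probabilities $\hat\rho_j$ and with $\delta+2\epsilon$ in place of $\delta$. ∎

## S.5 Proof of Theorem 2

We use two standard facts (Tsybakov, 2009, Chapter 2).

* *Varshamov–Gilbert bound.* For $n\ge8$, there are at least $2^{n/8}$ vectors in $\{\pm1\}^n$ with pairwise Hamming distances at least $n/8$.
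* *Fano's inequality.* Suppose that $k\ge16$ parameters are $2x$-separated, and that their data laws have Kullback–Leibler divergence at most $(\log k)/4$ from a common law. Then every estimator has error at least $x$ with probability at least $1/2$ under one of them.

For $N$ samples, this divergence is at most $N$ times the $\chi^2$ divergence for one sample. Assume that $I_1=\max_dI_d$, so that $I_1\ge D/m$. Take all $\rho_j=\rho$, and let $E_{\rm u}$ denote expectation under the uniform law on $\{\pm1\}^p$.

Let $\pi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Put
$$r_0^2=(1-\rho)r^2,\qquad\Lambda_0=r_0^2(1-\rho)/\rho.$$
Then $\Lambda_0\ge r^2/(4\rho)$ and $\Lambda_0\ge r^2/\rho-2r^2$.

**Step 1: a Gaussian model.** Let $S$ have density proportional to $\pi(s)e^{-s^2/2}$, and let $\theta=r_0S$. Given $S$, let $y\sim f_\theta$ and $W\sim N(\theta,\Lambda_0)$ be independent. Their joint law is an exponential family in $\theta$ with sufficient statistic $Y^*=y+W/\Lambda_0$. Hence, for continuous $\kappa$,
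$$E[\kappa(\theta)\mid y,W]=E[\kappa(\theta)\mid Y^*].$$
These functions are dense in $L^2(Y^*)$. Indeed, a function orthogonal to all of them has conditional mean zero for almost every $\theta$ in an interval, so it vanishes by completeness. This is the argument behind the efficiency of conditional scores (Lindsay, 1983). It gives
$$\inf_\kappa E\big(E[y-\kappa(\theta)\mid y,W]\big)^2=E\operatorname{Var}(y\mid Y^*).\tag{S5}$$

Let $Z=Y^*-y=\theta/\Lambda_0+N(0,1/\Lambda_0)$, and recall that $|\theta|\le2r$. The right side of (S5) is at most $EZ^2\le C\rho$.

If $\Delta>0$, estimate $y$ by the support point nearest to $Y^*$. The error is at most $2|Z|\mathbf 1\{|Z|\ge\Delta/2\}$. The number $\lambda=\Lambda_0\Delta/2$ is bounded below by a positive constant, so the right side of (S5) is at most
$$C\,Ee^{\lambda(|Z|-\Delta/2)}\le C\exp\Big(-\frac{\lambda\Delta}2+\frac{2r\lambda}{\Lambda_0}+\frac{\lambda^2}{2\Lambda_0}\Big)\le Ce^{-\Delta^2r^2/(8\rho)}.$$
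Let $\mathfrak m$ denote either of these two upper bounds. Fix a continuous $\kappa$ for which the expectation on the left of (S5) is at most $2\mathfrak m$. Constants $C'$ below may depend on $\kappa$, and hence on $\rho$, but not on $p$.

**Step 2: the hypotheses.** For $x\in\{\pm1\}^p$, now let $S=p^{-1/2}\sum_jx_j$ and $\theta=r_0S$. Under the reference law $P_0$, the input has probability proportional to $\pi(S)$, and $y\sim f_\theta$. For large $p$, this input law is at most twice the uniform law.

For $v$ with $\sum_jv_j=0$, put $t=\langle x,v\rangle$ and define
$$\frac{dP_v}{dP_0}\propto\mathbf 1\{|t|\le t_0\}\exp\{t(y-\kappa(\theta))\}.\tag{S6}$$
Here $t_0\in(0,1]$ is so small that $|b(\theta+t)-b(\theta)-t\kappa(\theta)|\le\log2$ for $|\theta|\le2r$ and $|t|\le t_0$. Under $P_v$, the response has conditional density $f_{\theta+t}$. The parameter is thus $r_0p^{-1/2}\mathbf 1+v$, which has norm at most $r$ when $\|v\|^2\le\rho r^2$.

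The right side of (S6) differs from $1+t(y-\kappa(\theta))$ by at most $C't^2e^{2|y|}$. This difference has $L^2(P_0)$ norm at most $C'\|v\|^2$. By exchangeability, $E_0[t\mid S,y]=0$. So the normalizing constant is $1+O(C'\|v\|^2)$, and for small $\|v\|$,
$$\Big\|\frac{dP_v}{dP_0}-1-t(y-\kappa(\theta))\Big\|_{L^2(P_0)}\le C'\|v\|^2.\tag{S7}$$

We now check (2). For small $\|v\|$, the ratio of the input laws under $P_v$ and $P_0$ lies in $[1/4,4]$ on $\{|t|\le t_0\}$, and it is zero elsewhere. The upper bound gives the first part of (2).

The matrix $E_0xx^\top$ has eigenvalues $E_0S^2$ and $(p-E_0S^2)/(p-1)$. For large $p$, both exceed an absolute positive constant. For unit $g$,
$$E_0[\langle x,g\rangle^2\mathbf 1\{|t|>t_0\}]\le C\|v\|/t_0.$$
So the second part of (2) also holds for small $\|v\|$, with an absolute constant $K$.

**Step 3: the observed information.** Let $O$ be the observed data from one sample. Let $n$ be the number of observed cells and $U$ their sum. We use the following identity. If $g$ is an exchangeable random vector and $\sum_jv_j=0$, then
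$$E\langle g,v\rangle^2=\|v\|^2\,\frac{E\big[\|g\|^2-(\sum_jg_j)^2/p\big]}{p-1}.\tag{S8}$$
Split $t=t_{\rm obs}+t_{\rm mis}$ according to the mask.

Given $(O,S)$, the missing cells are exchangeable. So $E_0[t_{\rm mis}\mid O,S]$ is $\sum_{j:M_j=0}v_j$ times the average of the missing cells. Under the uniform law, this average has second moment $1/(p-n)$. Also $E_0[(y-\kappa(\theta))^2\mid x]\le C'$. Applying (S8) to $g=\mathbf 1-M$, given $n$, we obtain
$$\big\|E_0[t_{\rm mis}(y-\kappa(\theta))\mid O]\big\|_{L^2}^2\le C'\|v\|^2/(p-1).$$

The function $\Psi=E_0[y-\kappa(\theta)\mid O]$ depends only on $(y,n,U)$. Given these three variables, the vector $(M_jx_j)_j$ is exchangeable. So (S8) yields
$$E_0[t_{\rm obs}^2\Psi^2]\le\|v\|^2\,E_0\Big[\frac n{p-1}\Psi^2\Big].\tag{S9}$$

To find the limit of the last expectation as $p\to\infty$, write $\Psi=a_p/d_p$, where for fixed $y$
$$a_p=E_{\rm u}[(y-\kappa(\theta))\pi(S)f_\theta(y)\mid n,U],\qquad d_p=E_{\rm u}[\pi(S)f_\theta(y)\mid n,U].$$
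With $0/0=0$, the expectation on the right of (S9) equals
$$\frac1{E_{\rm u}\pi(S)}\int E_{\rm u}\Big[\frac n{p-1}\frac{a_p^2}{d_p}\Big]d\nu(y).$$
Under the uniform law, $(n/p,U/\sqrt p)$ converges in distribution to $(\rho,G)$ with $G\sim N(0,\rho)$. By Skorokhod's representation, we may take this convergence to be almost sure. Given $(n,U)$, the normalized sum of the missing cells then converges in law to $N(0,1-\rho)$. The functions of $S$ that define $a_p$ and $d_p$ are continuous with compact support. Hence both converge to their Gaussian counterparts, and the limit of $d_p$ is positive.

The integrand is at most $2(|y|+C')^2\sup_{|\theta|\le2r}f_\theta(y)$, which is $\nu$-integrable. Dominated convergence therefore applies. In the limit, $G$ given $S$ is $N(\rho S,\rho(1-\rho))$, so $W=r_0G/\rho$ follows the model of Step 1. The limit is thus at most $2\rho\mathfrak m$.

Take conditional expectations given $O$ in (S7), and use the bounds on the two parts of $t$. We conclude that there are $p_0$ and $\varepsilon_0>0$, not depending on the side lengths, such that
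$$\chi^2(P_v^O\,\|\,P_0^O)\le4\rho\mathfrak m\|v\|^2\qquad\text{for }p\ge p_0,\ \|v\|\le\varepsilon_0.$$
We take $\varepsilon_0$ small enough for the requirements of Step 2 as well.

**Step 4: packing.** Let $g$ range over a Varshamov–Gilbert set in dimension $\lfloor I_1/2\rfloor$. Let $v$ be the multiple of $(g,-g)\circ\mathbf 1\circ\cdots\circ\mathbf 1$ with norm $\varepsilon$, where a zero is appended to $(g,-g)$ if $I_1$ is odd. The resulting parameters have rank one and are $\varepsilon/\sqrt2$-separated.

Take $\varepsilon^2=cD/(N\rho\mathfrak m)$ with $c$ small. This is at most $\varepsilon_0^2$ when $N\ge N_0D$. Fano's inequality gives $\mathfrak R\ge cD/(N\rho\mathfrak m)$, and the two choices of $\mathfrak m$ give the two displayed bounds.

**Step 5: outliers.** Let the inputs be uniform on $\{\pm1\}^p$, and let only the first cell of the parameter be nonzero.

For response outliers we follow Chen et al. (2018). The parameter values $0$ and $cq$ give conditional densities $f,f'$ within total variation $q$ at every input. The function $(1-q)\max(f,f')$ then has mass at most one. Any probability law that dominates it is a $q$-contamination of both $f$ and $f'$. The two parameters are indistinguishable, so $\mathfrak R\ge cq^2$.

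In the logistic model, take the parameter value $r$, and replace the first cell by an independent uniform sign with probability $\delta$. The result is an uncontaminated logistic model whose parameter value $r'$ solves $b'(r')=(1-\delta)b'(r)+\delta/2$. Since $r-r'\ge c\delta$, we get $\mathfrak R\ge c\delta^2$. ∎

## S.6 Proof of Theorem 3

The proof matches moments. We keep $E_{\rm u}$, $\pi$, $S$ and the choice $\rho_j=\rho$ from Section S.5. Let
$$P_0(x,y)\propto\exp\{(y-\tfrac12)rS/2\}\qquad\text{on }\{\pm1\}^p\times\{0,1\}.$$
Under $P_0$, the cells are independent given $y$. Let $v=(g,-g)\circ\mathbf 1\circ\cdots\circ\mathbf 1$ be a sign tensor built from a Varshamov–Gilbert vector $g$, now with a one appended if $I_1$ is odd. Put $S'=\langle x,v\rangle/\sqrt p$. We construct an alternative $P_v$ with likelihood ratio
$$L_v=e^{(y-1/2)\varepsilon S'}\big(1+\phi(S,S')\big),\qquad|\phi|\le1/2.$$
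For any such $\phi$, the conditional law of $y$ is logistic with the rank-one parameter $(r\mathbf 1/2+\varepsilon v)/\sqrt p$. Its norm is at most $r$ if $\varepsilon\le r/2$.

For $a\in\{0,1\}$ and each monomial $Q(S,S')$ of degree at most $k$, put
$$\varphi^\varepsilon_{a,Q}=Q\exp\{(a-\tfrac12)(rS/2+\varepsilon S')\}.$$
We require
$$E_{\rm u}[\varphi_{a,Q}^\varepsilon\,\phi]=E_{\rm u}[\varphi^0_{a,Q}-\varphi^\varepsilon_{a,Q}]\qquad\text{for all }a,Q.\tag{S10}$$
For $\varepsilon\le1$, the right side is at most $C_k\varepsilon$ in absolute value. We seek $\phi$ as $\pi(S)\pi(S')$ times a linear combination of the $\varphi^\varepsilon_{a,Q}$.

As $I_1\to\infty$, the pair $(S,S')$ converges under the uniform law to a standard bivariate normal. As also $\varepsilon\to0$, the matrix of the linear system (S10) converges to a weighted Gram matrix of the functions $Qe^{\pm rS/4}$. These are linearly independent on every open set, so the limit is nonsingular. Hence there is $\varepsilon\in(0,\min(1,r/2)]$, depending only on $k$ and $r$, such that (S10) has a solution with $|\phi|\le1/2$ whenever $D\ge D_k$.

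By (S10), for each $y$ the function $L_v-1$ is orthogonal under $P_0(\cdot\mid y)$ to all polynomials of degree at most $k$ in $(S,S')$. In particular, $P_v$ is a probability law. Its input density relative to the uniform law is
$$(1+\phi)\,\frac{\cosh(rS/4+\varepsilon S'/2)}{E_{\rm u}\cosh(rS/4)}.$$
This lies between $\frac12e^{-r^2/32}$ and $\frac32\cosh(rS/4+\varepsilon S'/2)$, so (2) holds with $K=K_0(r)$.

Both $L_v$ and $P_0$ are invariant under the permutations of cells that preserve $v$. Averaging a multilinear monomial of degree at most $k$ over these permutations gives a polynomial of degree at most $k$ in the two sums $\sum_{j:v_j=\pm1}x_j$. These sums are linear in $(S,S')$. Thus, for each $y$, $L_v-1$ is orthogonal to every polynomial of degree at most $k$ in $x$.

Expand $L_v$ in the orthonormal product basis of $P_0(\cdot\mid y)$, with coefficients $\widehat L_y(A)$ indexed by sets $A$ of cells. Conditioning on the observed cells keeps a term exactly when all of $A$ is observed, which has probability $\rho^{|A|}$. Therefore
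$$\chi^2(P_v^O\,\|\,P_0^O)=E_0\sum_{|A|>k}\rho^{|A|}\widehat L_y(A)^2\le\rho^kE_0L_v^2\le C\rho^k.$$
The parameters are $\varepsilon/\sqrt3$-separated, and there are at least $e^{cD}$ of them. If $N\le cD\rho^{-k}$ with $c$ small, Fano's inequality gives $\mathfrak R\ge\varepsilon^2/12$. Take $\varepsilon_k=\varepsilon/\sqrt{12}$. ∎
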